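# Time, Memory and Accuracy Tradeoffs for SimRank Computation with Write-Only Output

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lizorkin, Velikhov, Grinev and Turdakov reduced the cost of a SimRank iteration on $n$ nodes from $O(n^4)$ to $O(n^3)$ by keeping $O(n)$ partial sums in memory. We study how far this can be improved by randomized algorithms with random access to a read-only input, $S\ge\log_2 n$ bits of working memory and a write-only output. Our lower bounds use no unproved hypothesis.

Consider first one iteration, applied to an arbitrary table of scores on a graph of average degree $d\ge3$, with error at most a small constant times $1/d$. We determine the tradeoff between input accesses and memory, up to constant factors and a word-length factor in the memory. The $\Theta(n^2d)$ accesses made by partial sums remain necessary until the memory reaches order $n^2/d$ bits.

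For computing all scores to additive error $\epsilon$ from a graph with $m$ links, we prove that $\tilde\Omega(n^2\min\{m,\epsilon^{-2}\}/S)$ accesses are needed, provided $S$ is below this minimum by a polylogarithmic factor. Up to polylogarithmic factors, a known technique attains the bound when $\epsilon\le m^{-1/2}$ and $S\ge n$, and a new algorithm attains it when $\epsilon\ge m^{-1/2}$ and $S\le n$. In nearly linear memory, nearly cubic time is therefore necessary at accuracy $1/n$, and is avoidable at accuracy $n^{-\gamma}$ for every $\gamma<1$.

## 1. INTRODUCTION

SimRank [7] scores the similarity of two graph nodes by averaging the similarities of their in-neighbours. It needs nothing but links, so it applies in many domains. Computing it for all node pairs is expensive, and on large graphs neither the scores nor the graph may fit in main memory.

Lizorkin et al. [8] gave the standard optimization. They measure an iteration by its accesses to the previous table of scores. By memoizing $O(n)$ *partial sums*, they reduce this number from $O(m^2)$ to $O(nm)$ on a graph with $n$ nodes and $m$ links. They also trade accuracy for speed by discarding scores below a threshold.

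Two questions remain. The first is whether partial sums make the best use of memory: could less memory give the same saving, or more memory a larger one? The second is what an algorithm can gain by abandoning the iteration and settling for additive error $\epsilon$. The classical time–space tradeoffs for matrix products [1] concern dense matrices and exact answers, and settle neither question.

We treat both questions for algorithms with read-only input, write-only output and $S\ge\log_2n$ bits of memory. The contributions are as follows.

- **One iteration.** Let $m=nd$ with $d\ge3$, and let $c>0$ be a small constant. On arbitrary tables, for $\epsilon\le c/d$ and $S\le cn^2$, an iteration needs $\Omega(\Phi)$ accesses, where
$$\Phi(n,d,S)=\min\{\,n^2d^2,\ \ n^2d\max(1,n/S),\ \ n^4/S\,\}.$$
With $O(S)$ words, $O(\Phi)$ accesses suffice (Propositions 2 and 4).
- **The complete computation.** Let $M=\min\{m,\epsilon^{-2}\}$. When the graph is the only input and $S\le M/\mathrm{polylog}\,n$, every algorithm needs $\tilde\Omega(n^2M/S)$ accesses. This holds at every density, on graphs for which four iterations are exact (Proposition 7).
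- **A matching algorithm.** For $S\le\min\{n,\epsilon^{-2}\}$, sieving random walks at several thresholds gives $\tilde O(n^2/(S\epsilon^2))$ accesses in $\tilde O(S)$ bits (Proposition 9).

Section 2 fixes the model. Sections 3 and 4 treat one iteration and the complete computation, and Section 5 gives algorithms for the latter. Related work and open cases are discussed in Sections 6 and 7.

## 2. SIMRANK OVERVIEW AND COMPUTATION MODEL

A directed graph has $n$ nodes and at most $m$ links, where $n\le m\le n^2$. The in-neighbours and out-neighbours of $v$ form the lists $I(v)$ and $O(v)$. For a fixed decay factor $0<C<1$, SimRank is defined by $s(a,a)=1$ and

$$s(a,b)=\frac{C}{|I(a)||I(b)|}\sum_{u\in I(a)}\sum_{v\in I(b)}s(u,v),\qquad a\ne b, \tag{1}$$

with value zero if either list is empty.

An *iteration* takes a symmetric table $R$ with entries in $[0,1]$ and unit diagonal. It returns the table $R'$ with unit diagonal whose other entries are the right-hand sides of (1) with $R$ in place of $s$. Starting from the identity table $R_0$ gives $R_1,R_2,\dots$, and by [8, Proposition 1],

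$$0\le s(a,b)-R_K(a,b)\le C^{K+1}. \tag{2}$$

Constants may depend on $C$. A tilde hides powers of $\log(n/\epsilon)$, and $[N]=\{1,\dots,N\}$.

**Definition 1.** An *access* returns a degree, a specified element of a list $I(v)$ or $O(v)$, the presence of a specified link or, in Section 3, an entry of $R$. An algorithm with *memory* $S\ge\log_2n$ is in one of at most $2^S$ states between accesses. It writes node pairs and their scores to a write-only output, in any order and each pair at most once. Omitted pairs count as zero. The algorithm has *accuracy* $\epsilon$ if, on every input, all scores are within $\epsilon$ with probability at least $2/3$. Its worst-case number of accesses is denoted by $T$.

In the lower bounds, computation between accesses is free, as are a clock and a random string. Because small scores may be omitted, the model covers threshold sieving.

Both lower bounds use the method of Borodin and Cook [4] in the following form.

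**Proposition 1.** *Let a family of inputs be indexed by sign vectors $x$. Suppose that the answer to each access depends on at most one coordinate of $x$, whose position is determined by the access. Suppose there are $N^2\le n^2$ target pairs $f$ whose correct scores $y_f(x)$ always exceed $\epsilon$. Let $q$ and $k\le N^2/2$ be positive integers such that, for uniform $x$,*

$$\Pr\big[\,|y_f(x)-z_f|\le\epsilon\text{ for all }f\in F\ \big|\ x_Q\big]\le2^{-4S} \tag{3}$$

*for every set $F$ of $k$ target pairs, all reals $z_f$, every set $Q$ of at most $q$ coordinates and every value of $x_Q$. Then accuracy $\epsilon$ in memory $S$ requires $T\ge qN^2/(2k)$.*

**Proof.** Suppose $T$ is smaller. Fix the random string so that the algorithm succeeds on at least $2/3$ of the vectors $x$. Divide its run into $\lceil N^2/(2k)\rceil\le N^2/k$ stages of at most $q$ accesses. A successful run reports every target pair, so some stage reports at least $k$ of them correctly.

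Fix a stage and a starting state, and run that stage on a uniform $x$. This is a decision tree reading at most $q$ coordinates, and each leaf determines the reported pairs and values. Applying (3) at each leaf, the tree reports $k$ target pairs with no error with probability at most $2^{-4S}$. There are at most $n^2\le2^{2S}$ stages and $2^S$ states. The success probability is thus at most $2^{-S}<2/3$, a contradiction. ∎

## 3. COMPLEXITY ESTIMATE FOR ONE ITERATION

In this section the input is a table $R$ and a graph with at most $nd$ links, where $d$ is an integer and $3\le d\le n$. As in the analysis of partial sums in [8], only intermediate memory is charged. Table 1 spells out the function $\Phi$.

| Memory $S$ | up to $n/d$ | $n/d$ to $n$ | $n$ to $n^2/d$ | $n^2/d$ to $n^2$ |
|---|---|---|---|---|
| Accesses $\Phi$ | $n^2d^2$ | $n^3d/S$ | $n^2d$ | $n^4/S$ |

**Table 1: The four ranges of the tradeoff. Partial sums lie at the start of the third.**

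### 3.1 Partial Sums in a Given Memory

**Proposition 2.** *For $1\le S\le n^2$, an iteration can be performed with $O(\Phi(n,d,S))$ accesses and $O(S)$ words, each holding a node or a number at the working precision.*

**Proof.** Direct evaluation uses $O(n^2d^2)$ accesses and $O(1)$ words.

For the second bound, fix $a$ and a group of $\min(S,n)$ nodes $b$, with an accumulator for each. For every $v$, compute the partial sum $\sum_{u\in I(a)}R(u,v)$ and add it to the accumulators of those $b$ that lie in $O(v)$. This costs $O(n|I(a)|+nd)$ accesses. The total over all $a$ and all groups is $O(n^2d\lceil n/S\rceil)$.

The third bound matters only for $S\ge n$. Keep the lists $I(a)$ and all $n$ partial sums for $\lfloor S/n\rfloor$ nodes $a$ at once. One scan of $R$ and one scan of the graph complete these rows. The total is $O(n^4/S)$. ∎

### 3.2 The Lower Bound

We use two published facts. Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm{HS}}$ is the Frobenius norm.

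1. *Ramanujan graphs and signings* [11, Theorem 5.3 and the proof of Theorem 5.5]. Let $d\ge3$ and $N=d2^j$, and let $U$ be the $N\times N$ matrix with all entries $d/N$. There is a 0–1 matrix $A$ with $d$ ones in each row and column such that $\|A-U\|\le2\sqrt d$. Changing the signs of some of its entries gives a matrix $W$ with $\|W\|\le2\sqrt d$.
2. *Small-ball inequality* [12, Corollary 2.4, credited there to Latała et al.]. There is a constant $c_0>0$ such that, for every nonzero matrix $X$, every vector $z$ and a uniform sign vector $x$,
$$\Pr\big[\|Xx-z\|_2<\tfrac12\|X\|_{\mathrm{HS}}\big]\le2\exp\big(-c_0\|X\|_{\mathrm{HS}}^2/\|X\|^2\big).$$

Any $k$ rows of the Kronecker product $A\otimes A$ contain $kd^2$ ones. We first show that a limited set of columns misses half of them, however the rows are chosen.

**Proposition 3.** *Let $F$ be a set of $k$ rows of $A\otimes A$, and let $Q$ be a set of columns with*

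$$|Q|\le\tfrac1{100}\min\{kd^2,\ d\max(k,N),\ N^2\}. \tag{4}$$

*Then the number $e=\mathbf 1_F^{\mathsf T}(A\otimes A)\mathbf 1_Q$ of ones in $F\times Q$ is at most $kd^2/2$.*

**Proof.** Put $Z=A-U$. If $k\le N$, write
$$A\otimes A=Z\otimes Z+U\otimes A+A\otimes U-U\otimes U.$$
The first term has norm at most $4d$. The next two have entries at most $d/N$, and the last only decreases $e$. Since $|Q|\le kd^2/100$ and $|Q|\le dN/100$,
$$e\le4d\sqrt{k|Q|}+\frac{2d}{N}k|Q|\le0.42\,kd^2.$$

If $k>N$, write
$$A\otimes A=Z\otimes A+U\otimes Z+U\otimes U.$$
The first two terms have norm at most $2d^{3/2}$ each. Since $|Q|\le kd/100$ and $|Q|\le N^2/100$,
$$e\le4d^{3/2}\sqrt{k|Q|}+\frac{d^2}{N^2}k|Q|\le0.41\,kd^2.\qquad∎$$

**Proposition 4.** *There is a constant $c>0$ such that, for $\log_2n\le S\le cn^2$ and $\epsilon\le C/(12d)$, every algorithm with memory $S$ that performs an iteration on arbitrary tables with accuracy $\epsilon$ has $T=\Omega(\Phi(n,d,S))$. This holds even if the graph is known in advance.*

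**Proof.** Replacing $d$ by $\min(d,\lfloor n/6\rfloor)$ changes $\Phi$ by at most a constant factor, so assume $d\le n/6$. Choose $N=d2^j$ with $n/12<N\le n/6$, and take $A$ and $W$ from Fact 1.

The graph has nodes $a_i,b_i,u_i^\pm,v_i^\pm$ for $i\in[N]$, and its remaining nodes are isolated. Its $2Nd$ links are given by
$$I(a_i)=\{u_p^{W_{ip}}:A_{ip}=1\},\qquad I(b_j)=\{v_r^{W_{jr}}:A_{jr}=1\}.$$
For $x\in\{\pm1\}^{N\times N}$ and signs $\sigma,\tau$, set
$$R(u_p^\sigma,v_r^\tau)=R(v_r^\tau,u_p^\sigma)=\tfrac12+\tfrac14\sigma\tau x_{pr}.$$
All other off-diagonal entries are zero. Each access depends on at most one sign. The target pairs are $(a_i,b_j)$, with scores

$$R'(a_i,b_j)=\frac C2+\frac{C}{4d^2}\big((W\otimes W)x\big)_{ij}\ \ge\ \frac C4>\epsilon. \tag{5}$$

Let $k=\lceil c_1S\rceil$, where the constant $c_1\ge100$ is large enough that $2e^{-c_0k/32}\le2^{-4S}$. For small $c$, the assumed range of $S$ forces $N\ge100$ and $k\le N^2/2$. Let $q\ge1$ be the integer part of the right-hand side of (4).

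To verify (3), fix $F$, $Q$, $x_Q$ and the proposed scores. Let $X$ be the submatrix of $W\otimes W$ with rows in $F$ and columns outside $Q$. Then $\|X\|\le4d$, and Proposition 3 gives $\|X\|_{\mathrm{HS}}^2\ge kd^2/2$. If all $k$ scores are accurate, then by (5) the unread signs $x'$ satisfy, for a fixed vector $z$,
$$\|Xx'-z\|_2\le\frac{4d^2\epsilon}{C}\sqrt k\le\frac{d\sqrt k}3<\tfrac12\|X\|_{\mathrm{HS}}.$$
By Fact 2 this has probability at most $2e^{-c_0k/32}\le2^{-4S}$. Proposition 1 now gives $T\ge qN^2/(2k)=\Omega(\Phi)$. ∎

**Corollary 1.** *In the setting of Proposition 4:*

1. *With $O(n/d)$ bits, direct evaluation is optimal up to a constant factor.*
2. *With $O(n^2/d)$ bits, $\Omega(n^2d)$ accesses are still necessary.*
3. *With $O(n)$ words of $O(\log n)$ bits, $\Omega(\min\{n^2d,\ n^3/\log n\})$ accesses are necessary.*

The last expression equals the running time obtained in the journal version [9] of [8].

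**Note 1.** The hard table need not be an iterate $R_K$ of the hard graph. Proposition 4 concerns the iteration as a routine that accepts any table. The next section has no such restriction.

## 4. LOWER BOUND FOR THE COMPLETE COMPUTATION

From now on the graph is the only input. All writable storage that can be read back counts as memory, including any stored iterates.

The main difficulty is that the algorithm chooses which scores to compute together. It may take a row, a square block or an irregular set, and a graph that is hard for one choice can be easy for another. We construct polylogarithmically many grids such that every large set of pairs is spread over many cells of some grid. We then build a graph whose scores add one random count from each grid.

Put $L=\lceil\log_2n\rceil$ and $\Lambda=65L^3$. Let $N$ be the largest power of two not exceeding $n/(11\Lambda)$. Throughout, $n$ is sufficiently large.

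### 4.1 Spreading Node Pairs over Grids

The first step is a standard probabilistic construction of dispersers.

**Proposition 5.** *For every $\alpha\in[N]$ there are maps $\phi^\alpha_1,\dots,\phi^\alpha_{8L}:[N]\to[\alpha]$ such that, for every $X\subseteq[N]$ with $|X|\le\alpha$, at least half of the maps satisfy $|\phi(X)|\ge|X|/8$.*

**Proof.** Choose the maps independently and uniformly. Let $p=|X|$. The claim is trivial for $p\le8$.

For $p>8$, expose the values of one map on $X$ in turn. While fewer than $p/8$ distinct values have appeared, the next value repeats an earlier one with probability at most $1/8$. An image smaller than $p/8$ requires more than $7p/8$ such repeats, so it has probability at most $2^p8^{-7p/8}\le2^{-p}$.

More than half of the maps therefore fail on $X$ with probability at most $2^{8L}2^{-4Lp}\le2^{-2Lp}$. The union bound over $X$ gives $\sum_{p>8}N^p2^{-2Lp}<1$. ∎

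**Definition 2.** Fix a power of two $\kappa$. A *grid* is a pair of maps $(\phi,\psi)=(\phi_i^\alpha,\phi_j^\beta)$, where $\alpha,\beta\le N$ are powers of two with $\alpha\beta=\kappa$. It has $\kappa$ *cells*, the elements of $[\alpha]\times[\beta]$. A pair $(a,b)\in[N]^2$ *falls into* the cell $(\phi(a),\psi(b))$.

There are at most $L(8L)^2<\Lambda$ grids.

**Proposition 6.** *Every set $F\subseteq[N]^2$ of $2L\kappa$ pairs falls into at least $\kappa/128$ distinct cells of some grid.*

**Proof.** Let $F_a=\{b:(a,b)\in F\}$. Classify the nonempty rows by the integer $t$ with $2^t\le|F_a|<2^{t+1}$. There are at most $L$ classes, so some class contains at least $2\kappa$ pairs. That class has at least $\max(1,\kappa/2^t)$ rows.

Put $\beta=\min(2^t,\kappa)$ and $\alpha=\kappa/\beta$. We can then select $\alpha$ rows $a$ and, in each, a set $F'_a\subseteq F_a$ of size $\beta$. In particular $\alpha,\beta\le N$.

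By Proposition 5 and averaging, one map $\psi=\phi_j^\beta$ satisfies $|\psi(F'_a)|\ge\beta/8$ for all $a$ in a set $X$ of at least $\alpha/2$ selected rows. By Proposition 5 again, some $\phi=\phi_i^\alpha$ has $|\phi(X)|\ge\alpha/16$. Taking one row for each value in $\phi(X)$ gives at least $(\alpha/16)(\beta/8)$ distinct cells. ∎

### 4.2 The Graph

Let $g$ be a power of two such that $h=\kappa g\le N^2$. Each cell of each grid receives $g$ signs of its own, and $x$ is the vector of all these signs.

We build a separate component for each grid. Suppose $\alpha\ge\beta$; otherwise exchange rows and columns in this description. Since $\alpha\beta g\le N^2$ and all these numbers are powers of two, we can write $g=g_1g_2$ with $\alpha g_1\le N$ and $\beta g_2\le N$. Index the signs of cell $(i,j)$ as $x_{ipjr}$, with $p\in[g_1]$ and $r\in[g_2]$.

The component has *row nodes* $u_i$, *column nodes* $v_j$ and auxiliary nodes, with the following in-neighbours:

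$$\begin{aligned}
I(u_i)&=\{u^+_{ip}:p\in[g_1]\},& I(v_j)&=\{v'_j\},\\
I(u^\pm_{ip})&=\{w_{jr}^{\pm x_{ipjr}}:j\in[\beta],\ r\in[g_2]\},& I(v'_j)&=\{v''_j\},\\
I(w^+_{jr})&=\{o_j\},& I(v''_j)&=\{o_j\},\\
I(w^-_{jr})&=\emptyset,& I(o_j)&=\emptyset.
\end{aligned}$$

It has at most $9N$ nodes and $2h+5N$ links.

The sign $x_{ipjr}$ selects one of the two perfect matchings between $\{u^+_{ip},u^-_{ip}\}$ and $\{w^+_{jr},w^-_{jr}\}$. No degree therefore depends on $x$. Order the lists $I(u^\pm_{ip})$ by $(j,r)$ and the lists $O(w^\pm_{jr})$ by $(i,p)$. Then every access depends on at most one sign, as Proposition 1 requires.

Let $Y(i,j)$ be the number of positive signs in cell $(i,j)$. By (1), $s(w^\sigma_{j'r},v''_j)$ equals $C$ if $\sigma=+$ and $j'=j$, and is zero otherwise. Two more applications of (1) give

$$s(u_i,v_j)=\frac{C^3\,Y(i,j)}{g\min(\alpha,\beta)}. \tag{6}$$

Now add $\rho\ge1$ *common nodes* without in-neighbours, where $\rho$ is $\Lambda$ minus the number of grids. Finally add $N$ *left nodes* and $N$ *right nodes*, each set indexed by $[N]$. The in-neighbours of a left node $a$ are the common nodes and the row node with index $\phi(a)$ in every grid. Those of a right node $b$ are the common nodes and the column node with index $\psi(b)$ in every grid. All these in-degrees equal $\Lambda$.

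The target pairs consist of a left node and a right node. Each component is closed under taking in-neighbours, so nodes in different components have score zero. A common node has score zero with every other node. Hence (1) and (6) give

$$s(a,b)=\frac{C\rho}{\Lambda^2}+\frac{C^4}{\Lambda^2}\sum_{\text{grids}}\frac{Y(\phi(a),\psi(b))}{g\min(\alpha,\beta)}. \tag{7}$$

The graph has at most $11\Lambda N\le n$ nodes and at most $\Lambda(2h+7N)$ links. We pad it with isolated nodes.

### 4.3 The Tradeoff

**Proposition 7.** *Let $M=\min\{m,\epsilon^{-2}\}$ and $\log_2n\le S\le M/L^{13}$. Every algorithm with memory $S$ that computes SimRank with accuracy $\epsilon$ on all graphs with $n$ nodes and at most $m$ links has*

$$T=\Omega\!\left(\frac{n^2M}{S\log^{19}n}\right).$$

**Proof.** *Parameters.* Let $\kappa$ be the power of two in $[1024S,2048S)$. Let $h$ be the largest power of two with

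$$h\le\min\left\{N^2,\ \frac m{6\Lambda},\ \frac{C^8}{64\Lambda^4\epsilon^2}\right\}. \tag{8}$$

Put $g=h/\kappa$, $k=2L\kappa$ and $q=h/512$.

We have $N^2=\Omega(n^2/L^6)$ and $h=\Omega(M/L^{12})$. The bound on $S$ gives $g=\Omega(L)$ and $k=O(n^2/L^{12})$. Thus $g\ge128$ and $k\le N^2/2$ for large $n$. The graph has at most $m/3+7n/11\le m$ links. By (7) and (8), every target score is at least $C/\Lambda^2>\epsilon$.

*Verification of (3).* Fix $F$, $Q$, $x_Q$ and the proposed scores. By Proposition 6, $F$ falls into at least $\kappa/128$ cells of some grid. At most $2q/g=\kappa/256$ cells have more than half of their signs in $Q$. We can therefore choose $\kappa/256\ge4S$ pairs of $F$ that fall into distinct cells of this grid, each with at least $g/2$ unread signs.

Condition also on all signs of the other grids. By (7) and (8), an accurate score for a chosen pair forces the count $Y$ of its cell to lie within
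$$\frac{\epsilon\Lambda^2g\min(\alpha,\beta)}{C^4}\le\frac{g\sqrt\kappa}{8\sqrt h}=\frac{\sqrt g}8$$
of a fixed number. This leaves at most $\sqrt g/4+1$ possible values.

The number of positive signs among $g'$ uniform signs takes any given value with probability at most $1/\sqrt{g'}$. Here $g'\ge g/2$, so the score is accurate with probability at most
$$\left(\frac{\sqrt g}4+1\right)\sqrt{\frac2g}\le\frac{\sqrt2}4+\frac18<\frac12.$$
The chosen cells have disjoint sets of signs, so these events are independent. This proves (3).

Proposition 1 gives $T\ge hN^2/(2048L\kappa)$, which is the stated bound. ∎

**Note 2.** The graph is acyclic and its paths have at most four links, so $R_4=s$. The bound therefore also holds for computing $R_K$ for any $K\ge4$.

**Note 3.** Lizorkin et al. [8, Section 7] propose splitting the graph into memory-sized pieces, each yielding the final scores of some pairs. Suppose a piece, including the description of its pairs, occupies $S$ bits and is processed by a fixed deterministic procedure. Under the conditions of Proposition 7, apply (3) with $Q=\emptyset$ and take a union bound over the $2^S$ possible pieces. For some graph, no piece yields $k$ target scores without error. That graph needs at least $N^2/k=\tilde\Omega(n^2/S)$ pieces, however they are chosen.

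## 5. MATCHING COMPUTATION TECHNIQUES

Both algorithms start from the known linearization of SimRank [10, 15]. Let $P(a,u)=1/|I(a)|$ for $u\in I(a)$, and zero otherwise. Then $R_i=CPR_{i-1}P^{\mathsf T}+D_i$, where $D_i$ is diagonal with entries
$$D_i(w)=1-C(PR_{i-1}P^{\mathsf T})(w,w)\in[0,1].$$
With $D_0=R_0$, induction gives

$$R_i(a,b)=\sum_{t=0}^iC^t\sum_wP^t(a,w)\,D_{i-t}(w)\,P^t(b,w). \tag{9}$$

Choose the least $K\ge0$ with $C^{K+1}\le\epsilon/2$. By (2), it suffices to compute $R_K$ within $\epsilon/2$.

### 5.1 Batched Rows

The following is the linear-memory method of Yu and McCann [15], applied to several rows at once.

**Proposition 8.** *For $n\le S\le n^2$, SimRank can be computed deterministically with accuracy $\epsilon$ using $\tilde O(S)$ bits, $\tilde O(n^2m/S)$ accesses and $\tilde O(nm)$ time.*

**Proof.** For a given $a$, the rows $P^t(a,*)$ with $t\le K$ take $K$ multiplications by $P$. Setting $b=a$ in (9) expresses $D_i(a)$ through these rows and $D_0,\dots,D_{i-1}$. We can thus compute and store $D_1,\dots,D_K$ in turn. Horner's rule applied to (9) then gives each row of $R_K$ with $K$ further multiplications by $P^{\mathsf T}$.

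In total there are $O(K^2n)$ multiplications, each requiring one scan of the graph. Processing $\lfloor S/n\rfloor$ nodes $a$ together lets them share each scan and uses $O(KS)$ numbers. Each result passes through $O(K^2)$ successive steps, and each step enlarges rounding errors by a factor at most polynomial in $nK$. Numbers of $\tilde O(1)$ bits therefore suffice. ∎

### 5.2 Sieving with Several Thresholds

For coordinates $\omega=(t,w)$, where $0\le t\le K$ and $w$ is a node, define
$$p_a(\omega)=\frac{C^tP^t(a,w)D_{K-t}(w)}{K+1},\qquad p'_b(\omega)=\frac{P^t(b,w)}{K+1}.$$
These vectors are nonnegative and have total mass at most one. By (9),
$$R_K(a,b)=(K+1)^2\langle p_a,p'_b\rangle.$$

Each vector can be sampled with $O(K)$ accesses, the missing mass giving a null sample. Choose $t$ uniformly and walk $t$ steps to random in-neighbours, returning null if the walk gets stuck. For $p_a$, keep the endpoint $w$ only with probability $C^tD_{K-t}(w)$.

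The values $D_i(w)$ need not be computed. As in [13], start two independent walks at $w$ and stop both with probability $1-C$ before each step. By the recurrence for $R_i$, they meet at one of the steps $1,\dots,i$ with probability exactly $1-D_i(w)$. This supplies the required coin.

Large coordinates are expensive to estimate, but a vector has few of them, so they can be stored for many nodes at once. Small coordinates are more numerous but need fewer samples. Algorithm 1 uses this by lowering the threshold as it descends to smaller blocks of pairs.

Pad $n$ to a power of two, and let $B=2^J$ be the largest power of two with $B^2\le S$. Put
$$\eta=\frac{\epsilon}{2(J+3)(K+1)^2},\qquad\Gamma=\lceil c_2\log(n/\epsilon)\rceil,\qquad r_j=\left\lceil\frac{\Gamma}{2^j\eta^2}\right\rceil,$$
where $c_2$ is a large constant. Partition the nodes into groups of size $B^2$, and call Process$(X,X',0)$ for every pair of groups. Each vector $p$ has a set $H(p)$ of stored coordinates, initially empty.

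**Algorithm 1.** Process$(X,X',j)$, where $|X|=|X'|=B^2/2^j$.

1. For every vector $p$ among the $p_a$ with $a\in X$ and the $p'_b$ with $b\in X'$:
   - (a) Draw $\Gamma2^j$ samples, and add the non-null ones to $H(p)$.
   - (b) Draw $r_j$ fresh samples. For each newly added $\omega$, store its relative frequency $\hat p(\omega)$.
2. If $j<J$, halve $X$ and $X'$, and process the four pairs of halves at level $j+1$.
3. If $j=J$, write $H_{ab}=H(p_a)\cap H(p'_b)$ and keep a counter $c_{ab}$, initially zero, for each pair in $X\times X'$.
   - (a) In each of $r_J$ rounds, draw one fresh sample from each of the $2B$ vectors. Increment $c_{ab}$ if $p_a$ and $p'_b$ give the same non-null sample and it lies outside $H_{ab}$.
   - (b) For each pair, report $(K+1)^2\big(c_{ab}/r_J+\sum_{\omega\in H_{ab}}\hat p_a(\omega)\hat p'_b(\omega)\big)$.
4. Remove the coordinates added by this call.

**Proposition 9.** *For $1\le S\le\min\{n,\epsilon^{-2}\}$, Algorithm 1 computes SimRank with accuracy $\epsilon$ using $\tilde O(S)$ bits and $\tilde O(n^2/(S\epsilon^2))$ accesses. Its running time is $\tilde O(n^2/(S\epsilon^2)+n^2\sqrt S)$.*

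**Proof.** *Accuracy.* Note that $\eta\le1/B\le2^{-j}$ at every level. After step 1(a), $H(p)$ contains every coordinate of mass at least $2^{-j}$, except with probability $2^je^{-\Gamma}$. As long as no such failure has occurred, a coordinate first added at level $j$ has mass at most $2^{1-j}$. Likewise, at level $J$, a given counter is incremented in a round with probability
$$\sum_{\omega\notin H_{ab}}p_a(\omega)p'_b(\omega)\le2^{-J}\big(\|p_a\|_1+\|p'_b\|_1\big)\le2^{1-J}.$$

Thus, given the earlier samples, each stored frequency and each ratio $c_{ab}/r_J$ is an average of $r_j$ independent Bernoulli variables of mean $\mu\le2^{1-j}$. By Bernstein's inequality, it differs from $\mu$ by more than $\eta$ with probability at most
$$2\exp\left(-\frac{r_j\eta^2}{2\mu+2\eta/3}\right)\le2e^{-\Gamma/5}.$$
The number of failure events is polynomial in $n/\epsilon$. For large $c_2$, none occurs with probability at least $2/3$.

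The frequencies stored for one vector at one level sum to at most one, so $\|\hat p_a\|_1\le J+1$. The sum in step 3(b) therefore has error at most $\eta\|\hat p_a\|_1+\eta\|p'_b\|_1\le(J+2)\eta$. The counter adds at most $\eta$. The reported value is within $(K+1)^2(J+3)\eta=\epsilon/2$ of $R_K(a,b)$.

*Memory.* A call at level $j$ stores at most $(2B^2/2^j)\,\Gamma2^j=2\Gamma B^2$ coordinates. At most $J+1$ calls are active, and there are $B^2$ counters. The samples of step 1(b) and the sets $H_{ab}$ are not stored.

*Accesses.* Level $j$ has $(n2^j/B^2)^2$ calls, each handling $2B^2/2^j$ vectors. Since $\Gamma2^j\le r_j$, each vector is sampled $O(r_j)$ times. Every level thus uses $O(\Gamma n^2/(B\eta)^2)=\tilde O(n^2/(S\epsilon^2))$ samples.

*Time.* Step 3(b) takes $\tilde O(B)$ time per pair. In step 3(a), group the vectors by their sample $\omega$, and split each group according to whether $\omega\in H(p)$. The counters to increment can then be listed directly. If no failure occurs, each counter is incremented at most $3r_J/B=\tilde O(1/(S\epsilon^2))$ times. We abort the run if a counter exceeds this bound. ∎

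### 5.3 The Combined Estimate

**Corollary 2.** *Let $\epsilon\ge n^{-O(1)}$. In the model of Definition 1:*

1. *The bound of Proposition 7 is tight, up to polylogarithmic factors in $T$ and $S$, if $\epsilon\le m^{-1/2}$ and $S\ge n$, and also if $\epsilon\ge m^{-1/2}$ and $S\le n$.*
2. *With $\tilde O(n)$ bits and $\epsilon\le m^{-1/2}$, the optimal running time is $\tilde\Theta(nm)$.*
3. *With $\tilde O(n)$ bits, $m=n^2$ and $\epsilon=n^{-\gamma}$, the optimal running time is $\tilde\Theta(n^{1+2\gamma})$ for $3/4\le\gamma\le1$. It is $\tilde O(n^{5/2})$ for smaller $\gamma$.*

**Proof.** The upper bounds follow from Propositions 8 and 9, and the lower bounds from Proposition 7 whenever $S\le M/L^{13}$. If this condition fails in item 2 or 3, then $nM=\tilde O(n^2)$. In that case take a star whose centre links to all other nodes. It has $\Omega(n^2)$ scores equal to $C>\epsilon$, and all of them must be written. ∎

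## 6. RELATED WORK

Lizorkin et al. [9] improved their iteration to $O(\min\{nm,n^3/\log n\})$ time. Yu, Lin and Zhang [14] share work between overlapping partial sums. Corollary 1 limits what any such sharing can save on worst-case graphs, even with free preprocessing of the graph. Yu et al. [16] obtain subcubic time through fast matrix multiplication. Their method uses quadratic working memory, so it is outside the range of our bounds.

Fogaras and Rácz [5] develop Monte Carlo estimation of SimRank and prove lower bounds on the size of an index. Those bounds concern storage and do not limit the time of an algorithm that can reread the graph. Linearization is due to Maehara, Kusumoto and Kawarabayashi [10], and the iteration-dependent diagonal to Yu and McCann [15]. Tian and Xiao [13] interpret the diagonal through pairs of walks and store walk probabilities above a single threshold, in $O(n/\epsilon)$ space.

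Algorithm 1 combines these ideas with the separate treatment of large and small probabilities that is familiar from distribution testing [2]. Its new element is the coupling of thresholds to nested blocks of pairs. Plain Monte Carlo estimation on $\sqrt S\times\sqrt S$ blocks uses $\tilde O(n^2/(\sqrt S\epsilon^2))$ accesses, and the coupling saves a further factor of $\sqrt S$.

The closest lower bound is Abrahamson's $TS=\Omega(n^4)$ for the exact product of three dense matrices [1]. Beame, Kornerup and Whitmeyer [3] extended it to quantum algorithms. Abrahamson also combines the Borodin–Cook method with a Kronecker product, and the case $d=\Theta(n)$ of Proposition 4 is an approximate counterpart of his result. The dependence on $d$, including both flat ranges in Table 1, has no counterpart in the dense setting.

Garg et al. [6] recently proved lower bounds for systematic data structures that approximate entries of matrix powers. They too show that a batch of answers stays unpredictable after many input entries are revealed. In their setting the lower-bound argument chooses the sequence of queries. Here the algorithm chooses the output order, which is why Propositions 3 and 6 must cover every set of pairs. We know of no earlier tradeoff for all-pairs SimRank with the dependence on $m$, $S$ and $\epsilon$ given by Proposition 7.

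## 7. FUTURE WORK

Two ranges of the complete computation lack a matching algorithm: $S>n$ with $\epsilon>m^{-1/2}$, and $S<n$ with $\epsilon<m^{-1/2}$. The logarithmic loss in Proposition 7 is large, so that result is asymptotic and gives no useful numerical bound for present corpora. It would be useful to reduce this loss, and to find structural conditions on graphs that rule out the construction of Section 4.

## 8. CONCLUSION

With read-only input and write-only output, partial sums lie at a corner of the tradeoff between memory and accesses. For an accurate iteration on arbitrary tables, less memory forces more accesses, while more memory saves at most a constant factor until it reaches order $n^2/d$ bits.

For the complete computation in nearly linear memory, time $nm$ is optimal up to polylogarithmic factors once $\epsilon\le m^{-1/2}$. On dense graphs, the cubic exponent can be lowered at accuracy $n^{-\gamma}$ exactly when $\gamma<1$.

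## REFERENCES

[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.* 43(2), 1991.

[2] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *J. ACM* 60(1), 2013.

[3] P. Beame, N. Kornerup and M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. arXiv:2401.05321.

[4] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11(2), 1982.

[5] D. Fogaras and B. Rácz. Practical algorithms and lower bounds for similarity search in massive graphs. *IEEE Trans. Knowl. Data Eng.* 19(5), 2007.

[6] S. Garg, S. He, Y. Li, P. A. Papakonstantinou and X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024.

[7] G. Jeh and J. Widom. SimRank: a measure of structural-context similarity. *KDD*, 2002.

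[8] D. Lizorkin, P. Velikhov, M. Grinev and D. Turdakov. Accuracy estimate and optimization techniques for SimRank computation. *PVLDB* 1(1), 2008.

[9] D. Lizorkin, P. Velikhov, M. Grinev and D. Turdakov. Journal version of [8]. *VLDB J.* 19(1), 2010.

[10] T. Maehara, M. Kusumoto and K. Kawarabayashi. Efficient SimRank computation via linearization. arXiv:1411.7228.

[11] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 2015. arXiv:1304.4132.

[12] M. Rudelson and R. Vershynin. Hanson-Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013. arXiv:1306.2872.

[13] B. Tian and X. Xiao. SLING: a near-optimal index structure for SimRank. *SIGMOD*, 2016.

[14] W. Yu, X. Lin and W. Zhang. Towards efficient SimRank computation on large networks. *ICDE*, 2013.

[15] W. Yu and J. A. McCann. High quality graph-based similarity search. *SIGIR*, 2015.

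[16] W. Yu, W. Zhang, X. Lin, Q. Zhang and J. Le. A space and time efficient algorithm for SimRank computation. *World Wide Web* 15(3), 2012.
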